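# Efficient Codes of Near-Minimal Blocklength Close to Capacity, Uniformly in the Error Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a discrete memoryless channel with capacity $C$ and dispersion $V>0$, the best codes of rate $C-\Delta$ and error probability $\epsilon$ have blocklength about $N^*=V(Q^{-1}(\epsilon)/\Delta)^2$ when $\Delta$ is small. We show that efficiently decodable codes come within any factor $1+\delta$ of this length, however small $\epsilon$ is. For any $\delta>0$ and $\epsilon_0<1/2$, there are constants $\Delta_0$ and $c$ such that, for all $\Delta\le\Delta_0$ and all $\epsilon\le\epsilon_0$, there exists such a code of length $N\le(1+\delta)N^*$ that is encoded and decoded with $N\Delta^{-c}$ operations. The constants depend on the channel, $\delta$, and $\epsilon_0$.

At a fixed rate close enough to capacity, this gives linear-time codes whose error exponent is within a factor $1-\delta$ of the sphere-packing exponent. For the Blokh–Zyablov exponent, the corresponding ratio tends to $1/4$. The proof removes the factor of about $1.61$ per polarization step that appears in the large-alphabet analysis of Pfister and Urbanke.

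## I. Introduction

How long must a code be to operate at a gap $\Delta$ from capacity with error probability $\epsilon<1/2$? Consider a discrete memoryless channel (DMC), and let $V$ be the smallest variance of the information density among capacity-achieving inputs. Assume $V>0$. As $\Delta\to0$, the answer for long codes is asymptotic to
$$N^*=V\zeta^2/\Delta^2,\qquad \zeta=Q^{-1}(\epsilon),$$
where $Q$ is the Gaussian tail function. This holds for fixed $\epsilon$ [1], [2] and for vanishing $\epsilon$ [3], [4]. It also describes exponentially small errors, because the sphere-packing exponent satisfies $E_{\rm sp}(C-\Delta)\sim\Delta^2/(2V)$ [3].

Efficient codes have mostly been studied in two regimes. In the first, $\epsilon$ is fixed. Pfister and Urbanke showed that polar codes [5] with Reed–Solomon kernels reach a gap of $N^{-1/2+\delta}$ on large-alphabet erasure channels [6]. The same exponent was then obtained for the binary erasure channel [7], binary symmetric-output channels [8], and all DMCs [9]. Reed–Muller codes also reach it on the binary erasure channel [10]. These results match the power of $\Delta$ in $N^*$ arbitrarily closely, but not the constant.

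In the second regime, $\Delta$ is fixed. Concatenated codes give exponentially small error in polynomial time [11], and even in linear time [12]. The best published exponent we know of for polynomial-time decoding on a general DMC is that of Blokh and Zyablov [13],
$$\max_{r}\ \frac{r-(C-\Delta)}{\int_0^{r}dx/E_{\rm r}(x)}\sim\frac{\Delta^2}{8V},$$
where $E_{\rm r}$ is the random-coding exponent. This guarantee requires a length of about $4N^*$.

In this work, we show that length $(1+\delta)N^*$ suffices in both regimes and everywhere between them, provided $\Delta$ is small enough and $\epsilon$ is bounded away from $1/2$. The complexity is linear in $N$ and polynomial in $1/\Delta$, with a degree that depends on $\delta$. The proof shows that the codes exist. It does not give an efficient way to find them.

Section III analyzes a polarization step in which the outputs of successive large-alphabet kernels are staggered in time. Section IV converts an arbitrary channel into inputs suitable for that step. Staggering was used for a different purpose in universal polar codes [14], and grouping bits into larger symbols is known to accelerate polarization [15]. Decoding level by level with outer codes follows [13]. Our starting point is the Gaussian calculation in [6, Sec. III-A].

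## II. Arrays and the Main Result

Logarithms are base 2, and we put
$$\Lambda=\log(1/\Delta),\qquad\theta=2^{-\sqrt\Lambda}.$$
We write $a\doteq b$ if $a/b$ and $b/a$ are both at most $\Lambda^{O(1)}$. Such exponents, the terms $o(1)$ as $\Delta\to0$, and the meaning of "small $\Delta$" may depend on all fixed parameters, but never on $\epsilon$. The symbols $\lesssim$ and $O(\cdot)$ otherwise hide absolute constants unless stated. Arithmetic and logarithms on reals have unit cost.

The *information* of a random string $A$ given $O$ is the random variable $-\log\mathbb P(A\mid O)$. A *dummy bit* is an independent uniform bit that is never transmitted but is recovered by the decoder.

**Definition 1.** Let $f$ be a law on bit strings. Split the coordinates into two sets, write a string as $(z,x)$, and put $\hat f(z,S)=\sum_xf(z,x)(-1)^{S\cdot x}$. The *cost* of $f$ is
$$\kappa(f)=\min_{\text{splittings}}\ \sum_z\Big(\sum_S|\hat f(z,S)|^{3/2}\Big)^{1/2}\ge1 .$$
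For a law given as a product, we use the product of the costs of its factors. Known bits and uniform bits have cost 1.

**Definition 2.** An *array* consists of a source of $\Lambda^{O(1)}$ bits, an observation $O$, and rows $U_1,\dots,U_n$ that are linear functions of the source. The observation includes all random choices made in the code. Let $J_r$ and $\kappa_r$ be the information of $U_r$ and the cost of its law, given $O$ and the earlier rows. The array is *$(P,\rho)$-regular* if the following hold.

1. Each row has at most $P$ bits, and its conditional law is computable in time $\Delta^{-O(1)}$. Except with probability $\Delta^{100}$, the source is obtained from the rows and $O$ by linear algebra.
2. We have $J_r=d_r+G_r+\xi_r$, where all terms vanish for $r\notin[1,n]$ and $|G_r|\le P$. The integers $d_r\in[0,P]$ depend only on the code, and $\sum_rd_r$ is constant.
3. For all integers $r,r'$,
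$$\mathbb E(G_r-G_{r'})^2\le\rho|r-r'|,\qquad \mathbb E\,\xi_r^2e^{|\xi_r|/8}\le\rho,\qquad\mathbb E\kappa_r\le1+\rho .$$

Put $Y_r=G_r+\xi_r\mathbb 1\{|\xi_r|\le\Lambda^2\}$. For $M$ independent copies and *margins* $w_1,\dots,w_n\ge0$, define
$$p(w)=\mathbb P\Big(\textstyle\sum_{i=1}^M(Y_{i,r}-\mathbb EY_r)>w_r\text{ for some }r\Big).$$

The next lemma says that regular arrays can be compressed efficiently to little more than their entropy $\mathsf H$ plus their margins.

**Lemma 3.** For each $P$ there is a $K$ such that the following holds for small $\Delta$. Let $R$ be the power of two in $[K\Lambda,2K\Lambda)$. Take $M$ independent copies of a $(P,\rho)$-regular array with $R\le n\le R^2$ and $\Lambda^{-10}\le\rho\le1$. Suppose that $y\ge1$, that $M\doteq y\Delta^{-2}$, and that $M_*\doteq\theta^2\Delta^{-2}$ is a power of two dividing $M$.

For any margins $w$, there are random linear functions of the sources and some dummy bits, called *frozen bits* and *check bits*, with these properties.

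1. Their total number is at most
$$M\,\mathsf H(U_1,\dots,U_n|O)+\#\text{dummy}+\sum_rw_r+O\Big((R/n)^{1/10}\,n\sqrt{M\rho ny}\Big).$$
2. Each frozen bit involves only one of the consecutive groups of $M_*$ copies and that group's dummy bits. There are at most $\sum_rw_r+M\Delta^{0.9}$ check bits.
3. From these bits and the observations, all sources and dummy bits are recovered except with probability $p(w)+e^{-y}$.
4. Computing the bits and decoding each take $M\Delta^{-O(1)}$ operations.

*Proof:* See Section III-C. ∎

**Lemma 4.** Fix a DMC with $V>0$, $\delta\in(0,1)$, and $\epsilon_0<1/2$. There are constants $P,K_1,K_2$ such that the following holds for every sufficiently large $K_0$, all small $\Delta$, and all $\epsilon\le\epsilon_0$. Put $y=K_2\zeta^2$.

There is a map from $N_{\rm b}$ uniform bits to $N_1=(1+\delta/2+o(1))N^*$ channel inputs that acts on blocks of $O_{K_0}(\Lambda)$ bits. There is also a list of stages. Stage $i$ consists of $M_i$ independent copies of a $(P,\rho_i)$-regular array with $n_i\ge K_0\Lambda$ rows, margins $w^{(i)}$, and a number $y_i$. Each stage satisfies the hypotheses of Lemma 3, all stages use the same groups of channel uses, and $\sum_iM_i\le N_1$. Moreover:

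1. Each source is a linear function of the $N_{\rm b}$ bits and some dummy bits. Each observation is determined by the channel output, the code, and the sources of earlier stages. Together, the sources contain all of these bits.
2. The conditional entropies of all the arrays sum to at most $N_{\rm b}+\#\text{dummy}-N_1C+o(N_1\Delta)$.
3. We have $\sum_{i,r}w_r^{(i)}\le(1+\delta/10)\zeta\sqrt{N_1V}$ and $\sum_in_i\sqrt{M_i\rho_in_iy_i}\le K_1\zeta\sqrt{N_1}$.
4. We have $\sum_i\big(p(w^{(i)})+e^{-y_i}\big)+2e^{-y}\le\epsilon$.

*Proof:* See Section IV-C. ∎

The two lemmas combine to give our main result.

**Theorem 5.** Fix a DMC with $V>0$, and let $\delta>0$ and $\epsilon_0\in(0,1/2)$. There are $\Delta_0>0$ and $c$ with the following property. For all $\Delta\in(0,\Delta_0]$ and $\epsilon\in(0,\epsilon_0]$, there is a code with rate at least $C-\Delta$, average error probability at most $\epsilon$, and blocklength
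$$N^*\le N\le(1+\delta)N^* .$$
Given its description, the code is encoded and decoded with $N\Delta^{-c}$ operations.

*Proof:* Assume $\delta<1$. In this proof, hidden constants may depend on all fixed parameters.

Apply Lemma 3 to each stage of Lemma 4, and decode the stages in order. Since $K$ and $K_1$ do not depend on $K_0$, we can choose $K_0$ so that the $O(\cdot)$ terms of Lemma 3 total at most $(\delta/20)\zeta\sqrt{N_1V}$. Also, $N_1\Delta\ge(1+\delta/5)\zeta\sqrt{N_1V}$. The numbers $F$ of frozen bits and $S$ of check bits therefore satisfy
$$F+S\le N_{\rm b}+\#\text{dummy}-N_1C+(1-\delta/30)N_1\Delta,\qquad S\lesssim N_1\Delta^{0.9}.\tag{1}$$

The values of the frozen bits will be part of the code, and the message selects a solution of these equations. The system is block diagonal with blocks of size $\Delta^{-O(1)}$, so encoding has the stated complexity.

The check bits are sent over $N_2$ further channel uses. By [9, Thm. 1], every DMC has codes of rate at least $C-n^{-1/4}$, error at most $\exp(-n^{1/4})$, and complexity $O(n\log n)$, with $n$ ranging over the large powers of a fixed integer. Add a uniform dither to the check bits, and send them in such blocks with $n$ of order $\Delta^{-1/2}$. Except with probability $e^{-y}$, only $O(y)$ blocks fail.

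Lemma 16(a) repairs these blocks using a syndrome of $O(y\Lambda\Delta^{-1/2})$ bits. Pad the syndrome to at least $y\Delta^{-1/2}$ bits. Send it using a linear-time code of constant rate that corrects a constant fraction of errors [16], together with a fixed repetition code. This fails with probability at most $e^{-y}$. Since $N_1\Delta$ has order $y/\Delta$, we get $N_2C\le S+o(N_1\Delta)$.

Put $N=N_1+N_2$. By (1), the number of message bits is at least
$$N_{\rm b}+\#\text{dummy}-F\ge N(C-\Delta).$$
When all $N_{\rm b}+\#\text{dummy}$ bits are uniform, the error probability is at most $\epsilon$. Given the random choices and the frozen values, these bits are uniform on the solution set. Some fixed choice therefore has average error at most $\epsilon$. ∎

**Corollary 6.** For every DMC with $V>0$ and every $\delta>0$, there is a $\Delta_0>0$ such that, for each fixed $\Delta\le\Delta_0$, there are arbitrarily long codes of rate at least $C-\Delta$ with linear-time encoding and decoding and error probability at most
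$$\exp\big(-(1-\delta)NE_{\rm sp}(C-\Delta)\big).$$

*Proof:* Apply Theorem 5 with $\delta/2$ and let $\epsilon\to0$. Then $\epsilon\le e^{-\zeta^2/2}\le\exp(-N\Delta^2/((2+\delta)V))$. Now use $E_{\rm sp}(C-\Delta)\sim\Delta^2/(2V)$. ∎

**Example 7.** The binary symmetric channel with crossover probability $0.11$ has $C\approx0.500$ and $V\approx0.891$. Near capacity, the Blokh–Zyablov exponent is about $0.140\Delta^2$. Corollary 6 approaches the optimal value, which is about $0.561\Delta^2$.

## III. Staggered Polarization over Large Alphabets

### A. Intuitive Approach

Suppose a string has information $I$, and random parities of it are revealed one at a time. We call this sequence a *lane*. Roughly the first $I$ parities look uniform, and the rest are predictable. The outputs of a Reed–Solomon kernel on an erasure channel behave in the same way.

Now protect each position of the lane by its own code across many independent copies. Each position needs a margin proportional to its standard deviation. If $I$ is Gaussian with standard deviation $\sigma$, these add up to about
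$$\sigma\int_{-\infty}^\infty\sqrt{Q(z)Q(-z)}\,dz\approx1.61\,\sigma .$$
This is the constant $\mathfrak m(\frac12)$ of [6], and it is paid at every level of polarization.

Suppose instead that many consecutive strings have nearly the same deviation $x$ from their mean information. Start their lanes $R$ steps apart, and form a new row from one bit of each lane. The number of unpredictable bits in a row then deviates by about $x/R$. This is linear in $x$, so the factor $1.61$ does not arise.

Merging $\lambda^2R^2$ independent copies multiplies the deviation by $\lambda R$. Thus the deviation grows by a factor $\lambda$ per level relative to the rounding error, and the losses form a convergent series. Decoding stays cheap because only one lane at a time is neither uniform nor known.

### B. Rigorous Approach

We first analyze lanes. Let $A_1,\dots,A_P$ be bit strings, called *pieces*, and let $S_s$ be the information of $(A_1,\dots,A_s)$ given $O$, with $S_0=0$. Lane $t$ consists of inner products of $(A_1,\dots,A_t)$ with independent uniform vectors known to the receiver. Row $a$ contains bit $a$ of every lane.

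Define $\Phi_a(s)=S_s+(P-s)a$. Its smallest minimizer $s_a$ is nondecreasing in $a$. Put
$$\xi_a=J_a-(P-s_a),\qquad\phi_a=\xi_a^2e^{|\xi_a|/8}+\kappa_a-1 .$$
For $P=1$, we have $P-s_a=\mathbb 1\{a\le S_1\}$.

**Lemma 8.** For any law of the pieces, the following hold.

(a) There is a $\Gamma\ge1$ with $\mathbb P(\Gamma>x)\le2(P+1)/x$ such that $|J_1+\dots+J_a-\min_s\Phi_a(s)|\le\log((P+1)\Gamma)$ for all $a$.

(b) $\sum_a\mathbb E\phi_a\lesssim_P1$.

(c) If $P=1$, then for any set $\mathcal A$ of rows and any $x>0$,
$$\sum_{a\in\mathcal A}\mathbb E\phi_a\lesssim\mathbb P\big({\rm dist}(S_1,\mathcal A)\le x\big)^{1/2}+2^{-x/4}.$$

*Proof:* Constants may depend on $P$. Let $z_a$ be the conditional probability of the first $a$ rows. Write $z_a=\sum_sz_a^{(s)}$, where $z_a^{(s)}$ comes from strings whose initial agreement with the true string is exactly $s$ pieces.

Given the true string and $O$, the process $2^{\Phi_a(s)}z_a^{(s)}$ is a nonnegative martingale starting at or below 1. Also, $z_a\ge2^{-S_s}z'_a$, where $z'_a$ is the probability of the observed bits of lanes $s+1,\dots,P$ given the first $s$ pieces. The likelihood ratio $2^{-(P-s)a}/z'_a$ is a nonnegative supermartingale starting at 1.

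Let $\Gamma$ be the supremum of these $2(P+1)$ processes. The maximal inequality gives its tail, and
$$z_a^{(s)}\le\Gamma2^{-\Phi_a(s)},\qquad z_a\ge\Gamma^{-1}2^{-\Phi_a(s)}.$$
This proves (a).

Let $\omega_a$ be the posterior mass, just before row $a$, of strings whose agreement length differs from $s_a$. Let $g_a$ be the gap between the two smallest values of $\Phi_a$. The last display gives $\omega_a\lesssim\min(1,\Gamma^22^{-g_a})$. The functions $a\mapsto\Phi_a(s)$ have distinct integer slopes, so $\sum_a\sqrt{\omega_a}\lesssim1+\log\Gamma$.

For $P=1$, on the event ${\rm dist}(S_1,\mathcal A)>x$, we also have $\sum_{\mathcal A}\sqrt{\omega_a}\le\sum_{\mathcal A}\omega_a^{1/4}\lesssim\Gamma^{1/2}2^{-x/4}$. Hence (b), and by Cauchy–Schwarz (c), follow once we show $\mathbb E\phi_a\lesssim\mathbb E\sqrt{\omega_a}$.

Condition on $O$ and on the first $a-1$ rows and their vectors. Let $s$ be the largest index for which some value of $(A_1,\dots,A_s)$ has posterior mass $1-\eta>1/2$. Let $q_j\le1/2$ be the masses of its extensions by one piece, with $q_j=0$ if $s=P$. If the true string lies in extension $j$, then either $s_a=s$ and $\omega_a=\eta+q_j$, or else $\omega_a\ge1/2$. Thus
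$$\sqrt\eta+\sum_jq_j^{3/2}+\mathbb P(s_a\ne s)\lesssim\mathbb E\sqrt{\omega_a}.\tag{2}$$

Split the law $f$ of row $a$ into its first $s$ bits and the rest. Let $z_0$ be the value of the first $s$ bits on the heavy prefix, and put $\chi=\eta+\sum_{S\ne0}|\hat f(z_0,S)|$. For $S\neq 0$, strings in different extensions contribute signs that are uncorrelated over the fresh vectors. Therefore $\mathbb E\chi^2\lesssim\eta^2+\sum q_j^2$ and $\mathbb E\chi^{3/2}\lesssim\eta+\sum q_j^{3/2}$. Directly from Definition 1, $\kappa_a-1\lesssim\chi^{3/2}+\eta^{3/4}$.

Each row value beginning with $z_0$ has probability $2^{-(P-s)}(1\pm\chi)$. The other values have total probability at most $\eta$. Put $\xi=J_a-(P-s)$. A value of probability $p$ contributes $O(p^{3/4})$ to the mean of $\xi^2e^{|\xi|/8}$. Treating $\chi\le1/2$ and $\chi>1/2$ separately, we find that this mean is $O(\chi^2+\eta^{3/4})$. Replacing $s$ by $s_a$ changes the bound by a constant factor and adds $O(\mathbb P(s_a\ne s))$. Now apply (2). ∎

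**Lemma 9.** Let $\pi$ be a product of $\Delta^{-O(1)}$ laws on at most $P$ bits each, with $\kappa(\pi)\le\Delta^{-O(1)}$. Given the values of $\Delta^{-O(1)}$ fixed parities of a sample from $\pi$, the conditional law of another parity can be computed in time $\Delta^{-O(1)}$ with expected error at most $\Delta^{200}$.

*Proof:* Use the best splitting of each factor, and discard all coefficients of $\pi$ with $|\hat\pi(z,S)|<\tau$. At most $\kappa^2\tau^{-3/2}$ remain. They can be listed factor by factor, because all coefficients have modulus at most 1 and partial products obey the same count.

By Parseval's identity and Cauchy–Schwarz, the discarded part has $\ell^1$ norm at most $\tau^{1/4}\kappa$. Each remaining term is a multiple of a character on a subcube, so Gaussian elimination sums it over any affine subspace. Take the ratio of two such sums and clip it to $[0,1]$. The expected error is $O(\tau^{1/4}\kappa)$, and a suitable $\tau=\Delta^{O(1)}$ completes the proof. ∎

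We now build a forest whose level-0 nodes are the $M$ arrays of Lemma 3. Let $\lambda$ be a large absolute constant that is a power of two, and put
$$B=\lambda\sqrt{n/R},\qquad B_k=B\lambda^{k-1}.$$
A level-$k$ node has $\ell_k$ children. Here $\ell_1$ is the largest power of two not exceeding $\lambda^2R/\rho$, and $\ell_k=\lambda^2R^2$ for $k\ge2$. The top level $L$ is the largest one with $\ell_1\cdots\ell_L\le M_*$. If $M_k$ is the number of level-$k$ nodes, then
$$R^kB_k\sqrt{M_k}\lesssim\sqrt{M\rho n},\qquad M_L\doteq y\theta^{-2},\qquad B_L\ge\theta^{-100}.\tag{3}$$
The last bound holds because $L$ has order $\Lambda/\log\Lambda$.

Every node has rows indexed by an interval of integers. It also has a *model*, which is a law for its rows and for the frozen bits of its subtree, given the observations and the code. In the model, the frozen bits are uniform and the row laws are efficiently computable. From now on, $J_r$ and $\kappa_r$ refer to the model.

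Finally, every node has integers $d_r\ge0$ with constant sum, a *good event* $\mathcal E$ depending only on its subtree, and bounded variables $Y_r$ equal to $J_r-d_r$ on $\mathcal E$. At level 0, the model is exact. There, $\mathcal E$ says that all $|\xi_r|\le\Lambda^2$ and that the source is determined.

*The rows of a level-$k$ node.* Let $H=\lceil2RB_k\Lambda\rceil$. *Cell* $t$ consists of row $t$ of every child together with $D_k=H+\lceil\ell_k\sup|Y|\rceil$ dummy bits, where $Y$ refers to a child. Let $\pi_t$ be the product law that the children's models assign to this cell, and let $I_t$ be its information under $\pi_t$. Define
$$\mu_t=D_k+\sum_id_{i,t}+\lceil\ell_k\mathbb EY_t\rceil,\qquad x_t=I_t-\mu_t,\qquad X_t=\sum_i(Y_{i,t}-\mathbb EY_t).$$
Put $x_t=X_t=0$ outside the range of cells. If all children are good, then $|x_t-X_t|<1$.

Give each cell its own single lane, and draw $u$ uniformly from $\{0,\dots,R-1\}$. The first $\mu_t-H\ge0$ bits of lane $t$ are frozen. For $-H<j\le H$, bit $\mu_t+j$ is placed in row $Rt+u+j$. Let $d_r$ count the bits of row $r$ that have $j\le0$. Both $\sum_rd_r$ and the number of frozen bits are constant.

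The row range consists of all $r$ for which $\lfloor r/R\rfloor$ indexes a cell, extended by $H$ on each side. Summing these extensions over the levels shows that it has size $O(nR^k)$ when $K\ge\lambda$. Each row has $O(B_k\Lambda)$ bits.

*The model of a level-$k$ node.* Call the cells *tame* if, for all integers $s,t$,
$$|x_s-x_t|\le\tfrac R8|s-t|^{3/4},\qquad|x_t|\le H/2,\qquad\kappa(\pi_t)\le2^{\lambda^3R}.\tag{4}$$
Put $T_t=Rt+u+x_t$ and $c_t=\lfloor T_{t-1}+3R/2\rfloor$. Lane $t$ is *active* in the rows $c_{t-1}<r\le c_t$. This period is determined by the earlier cells, and (4) implies
$$c_{t-1}+R/4\le T_t\le c_t-R/4.\tag{5}$$

While lane $t$ is active, the model computes the bits of earlier lanes from the cells it has already decided. It treats the bits of later lanes as uniform. It obtains the law of the active bit from $\pi_t$ and the earlier bits of lane $t$, using Lemma 9.

After row $c_t$, it decides each bit of cell $t$, again using Lemma 9. It passes the result to the children's models and receives $\pi_{t+1}$. If it meets a contradiction or a violation of (4), it treats all later bits as uniform. Each child is run only once, so a whole tree takes time $\Delta^{-O(1)}$.

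**Lemma 10.** Let $K$ be large enough in terms of $P$ and $\lambda$. At every level $1\le k\le L$, we have $\|X_t\|_2\lesssim RB_k$, and there is a good event $\mathcal E$ with the following properties.

1. On $\mathcal E$, the children are good, the cells are tame, and all decisions are correct. Both $\mathbb P(\mathcal E^c)$ and the expected total variation error of the model are at most $\Delta^{40}$.
2. The variable $Y_r=(J_r-d_r)\mathbb 1_{\mathcal E}$ equals $G_r+\xi_r$, where both terms vanish off $\mathcal E$, $|\xi_r|\le\Lambda^2$, and
$$\mathbb E\,\xi_r^2e^{|\xi_r|/8}+\mathbb E[\kappa_r-1;\mathcal E]\lesssim1/R .$$
3. We have $|G_r|\lesssim B_k\Lambda$ and $|G_r-G_{r'}|\lesssim(1+|r-r'|/R)^{3/4}$. For $|r-r'|\le R$, we also have $\mathbb E(G_r-G_{r'})^2\lesssim|r-r'|/R$.
4. On $\mathcal E$, with $t=\lfloor r/R\rfloor$, we have $|G_r-X_t/R|\lesssim(1+|X_t|/R)^{3/4}$.

*Proof:* We use induction on $k$. Let $p_k$ bound the two quantities in part 1, with $p_0=2\Delta^{100}$.

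*Variance.* At level 1, $\mathbb EX_t^2\lesssim\ell_1\rho n\le R^2B^2$. Put $v_k=\max_t\|X_t\|_2/R$. Parts 2 and 4 at level $k-1$ give
$$v_k\le\lambda\big(v_{k-1}+O((1+v_{k-1})^{3/4})\big).$$
Divide by $\lambda^{k-1}$ and use the convergence of $\sum_k\lambda^{-k/4}$. This gives $v_k\lesssim B_k$, uniformly in $k$.

*Tameness.* Apply Bernstein's inequality (12) with $y=100\Lambda$, separately to the children's $G$ and $\xi$ terms. Write $a=|s-t|$. If $k=1$ or $a\le R$, it gives
$$|X_s-X_t|\lesssim\lambda\sqrt{Ra\Lambda}+P\Lambda .$$
Otherwise it gives $|X_s-X_t|\lesssim(a/R)^{3/4}\lambda R\sqrt\Lambda$. In both cases, $|X_s-X_t|\le Ra^{3/4}/16$ for large $K$ and small $\Delta$.

Similarly, $|X_t|\lesssim RB_k\sqrt\Lambda+B_k\Lambda^2+P\Lambda$, which makes $|X_t|\le H/4$. On the children's good events, the cost $\kappa(\pi_t)$ has mean $2^{O(\lambda^2R)}$, so Markov's inequality gives the last condition in (4). A union bound shows that tameness fails with probability at most $\ell_kp_{k-1}+\Delta^{50}$.

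*Accuracy of the model.* Let $\tilde{\mathbb P}$ be the law under which the children follow their models. It is within $\ell_kp_{k-1}$ of the true law. Under $\tilde{\mathbb P}$, given the past, cell $t$ has law $\pi_t$ and its lane uses fresh vectors.

Let $\tau$ be the first index at which (4) fails. For $t<\tau$, (5) shows that lane $t$ has revealed at least $I_t+R/4$ bits by row $c_t$. Wrong cells then have expected posterior mass at most $2^{-R/4}$. Hence all decisions before $\tau$ are correct except with probability $\Delta^{50}$.

Let $a_t$ be the number of bits of lane $t$, including frozen bits, that precede its active period. Let $z_t$ be their probability under $\pi_t$. If $\tau=\infty$ and all decisions are correct, then the model's probability of the lanes, divided by the $\tilde{\mathbb P}$-probability of the cells, is at least
$$\prod_t\frac{2^{-a_t}}{z_t}\prod_r\frac{\hat q_r}{q_r}.$$
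Here $q_r$ and $\hat q_r$ are the exact and computed probabilities of the observed active bit.

We bound the total variation using $(1-\prod b_i)^+\le\sum(1-b_i)^+$. The terms involving $\hat q_r$ are negligible by Lemma 9. Given the past, the mean of $(1-2^{-a_t}/z_t)^+$ is the expected distance of the first $a_t$ bits from uniform. By the leftover hash lemma [17], this distance is at most
$$\pi_t(I_t<a_t+R/4)+2^{-R/8}.$$
On $\{\tau\ge t\}$, the event $I_t<a_t+R/4$ implies $\tau=t$. Summing over $t$ bounds the distance between the model and $\tilde{\mathbb P}$ by $2\tilde{\mathbb P}(\tau<\infty)+O(\Delta^{50})$.

*The good event and the noise.* Define
$$G_r=\sum_t\big(\mathbb 1\{r\le T_t\}-\mathbb 1\{r\le Rt+u\}\big),\qquad\xi_r=J_r-d_r-G_r.\tag{6}$$
Let $\mathcal E$ require the conditions in part 1, together with $d\mathbb P/d\tilde{\mathbb P}\le2$, $|\hat q_r/q_r-1|\le\Delta^{10}$, and $|\xi_r|\le\Lambda^2$ for all $r$. Set $G$ and $\xi$ to zero off $\mathcal E$.

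Up to negligible numerical error, $\xi_r$ and $\kappa_r$ are the quantities in Lemma 8 for the active lane. Fix $r$ and let $u$ vary. The $R$ values of $r-u$ meet the unshifted active periods of at most three lanes. Whether lane $t$ is one of them is determined by the past, and each of its bits falls in row $r$ for at most one $u$. Lemma 8(b) thus gives part 2 under $\tilde{\mathbb P}$, and the density bound transfers it to $\mathbb P$.

This argument does not use $|\xi_r|\le\Lambda^2$, so it also shows that this condition fails with negligible probability. The density bound fails with probability at most twice the distance between the two laws. Altogether, $p_k\lesssim\ell_kp_{k-1}+\Delta^{50}$. Since $\prod\ell_k\le\Delta^{-2}$ and $L=o(\Lambda)$, part 1 follows.

*The counting term.* For tame cells, consecutive values of $T_t$ differ by between $7R/8$ and $9R/8$. Let $s(r)=\min\{t:T_t\ge r\}$. Then
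$$G_r=x_{s(r)}/R+O(1),\qquad|s(r)-\lfloor r/R\rfloor|\le|G_r|+2 .$$
By (4), $|G_r-x_{\lfloor r/R\rfloor}/R|\le\frac18(|G_r|+2)^{3/4}+O(1)$. This gives part 4 and the bound on $|G_r|$. The first increment bound follows from (4) and $|s(r)-s(r')|\lesssim1+|r-r'|/R$. Each of the two counts in (6) has jumps at least $7R/8$ apart, so averaging over $u$ gives the second. ∎

All rows must be decoded, so we need to control the approximation error in all rows at once. At level $k$, put $e_r=Y_r-X_{\lfloor r/R\rfloor}/R$.

**Lemma 11.** There is a deterministic $\Psi\lesssim B^{-1/5}\sqrt{M\rho ny}$ such that, except with probability $e^{-y}/2$,
$$\sum_{k=1}^LR^k\max_r\Big|\sum_{\text{level-}k\text{ nodes}}(e_r-\mathbb Ee_r)\Big|\le\Psi .$$

*Proof:* Lemma 10 gives $\|e_r\|_2\lesssim B_k^{3/4}$ and $|e_r|\le B_k\Lambda^{O(1)}$. Let $h_k=(c_1\ln\lambda)^k\ln B$, where $c_1$ is a large absolute constant. We claim that, for $\eta\le1/2$, the indices of $X/R$ at level $k$ can be partitioned into at most $\eta^{-h_k}$ sets of $L^2$ diameter at most $\eta$. At level 1, this follows from $\|X_s-X_t\|_2\lesssim RB\sqrt{|s-t|/n}$.

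For the induction, we find at most $\eta^{-h_{k+1}}$ sets on which both $Y$ and $e$ at level $k$ have diameter at most $\eta/\lambda$. If $B_k>R^{0.01}$ or $\eta<R^{-0.01}$, then singletons suffice, together with one set for the indices outside the row range. This is because the logarithm of the number of rows is $O(k\ln R)$.

Otherwise, let $t=\lfloor r/R\rfloor$ and compare $G_r$ with
$$G_r^*=\Big\lfloor\frac{X_t+u-r}R\Big\rfloor-\Big\lfloor\frac{u-r}R\Big\rfloor,$$
which is (6) with every $x_s$ replaced by $X_t$. Put $\Theta=\sum_{|s-t|\le R^{1/4}}|X_s-X_{s-1}|$. Each increment has $L^2$ norm $O(\lambda\sqrt R)$, so $\mathbb E\Theta\lesssim\lambda R^{3/4}$.

On $\mathcal E$, we can have $G_r\ne G_r^*$ only if $|X_t|\gtrsim R^{5/4}$, or if $X_t+u-r$ lies within $\Theta+1$ of a multiple of $R$. Since $u$ is independent of $X$, this has probability $O(\lambda R^{-1/4})$. Hölder's inequality and Lemma 10 now give
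$$\|Y_r-G_r^*\|_2\lesssim\lambda B_k^{3/4}R^{-1/32}=o(\eta/\lambda).$$

Let $\eta'$ be a small absolute multiple of $(\eta/\lambda)^2$. Classify $r$ by the set containing $t$ in the partition at scale $\eta'$, and by $r\bmod R$ to within $\eta'R$. Averaging over $u$ gives $\mathbb E(G^*_r-G^*_{r'})^2\lesssim\eta'+1/R$ within a class. There are at most $2(\eta')^{-h_k-1}\le\eta^{-h_{k+1}}$ classes. This proves the claim.

Apply Lemma 15 at level $k$ with $y+k+1$ in place of $y$. By (3), level $k$ contributes at most a constant times
$$\sqrt{M\rho ny}\,\Big(B_k^{-1/4}\sqrt{h_{k+1}}+\theta\Lambda^{O(1)}\Big).$$
For large $\lambda$, these terms sum to the stated bound. ∎

### C. Proof of Lemma 3

Put $r_k=\lfloor r/R^{L-k}\rfloor$, and let $w_t=0$ for $t\notin[1,n]$. The definitions give the exact identity
$$R^L\sum_{\text{top nodes}}(Y_r-\mathbb EY_r)=\sum_{\text{level }0}(Y_{r_0}-\mathbb EY_{r_0})+\sum_{k=1}^LR^k\sum_{\text{level }k}(e_{r_k}-\mathbb Ee_{r_k}).$$
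We combine this with Lemma 11 and a binomial tail bound. Except with probability $p(w)+e^{-y}$, every level has at most $e_0=O(y+\Lambda)$ bad nodes, and
$$\sum_{\text{top nodes}}(Y_r-\mathbb EY_r)\le R^{-L}(w_{r_0}+\Psi)\quad\text{for all }r.\tag{7}$$
We show that decoding succeeds on this event.

*Recovering the top rows.* Proceed row by row. Each top node predicts the bits of its decided lanes and declares the others erased. For a good node, the predictions are correct, and the erasures form an interval of at most $d_r+Y_r+\Lambda^2+1$ bits.

Cut each row into symbols of $s_0=\lceil\theta^{-16}\rceil$ bits, padding with zeros. Protect row $r$ across all top nodes by Lemma 16(b) with $\eta=\theta^2$. Count every symbol of a bad node as an error. By (7), it suffices to use
$$\sum_id_{i,r}+M_L\mathbb EY_r+R^{-L}(w_{r_0}+\Psi)+O\big(M_Ls_0+(\theta^2M_L+e_0)B_L\Lambda\big)\tag{8}$$
check bits. By (3), the last term is at most $\theta^2M_LB_L\Lambda^{O(1)}$. Its sum over the $O(nR^L)$ rows is at most $\theta\Lambda^{O(1)}\sqrt{M\rho ny}$, which is negligible. The third term sums to $\sum_tw_t+O(n\Psi)$.

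*Recovering the lower levels.* Once the level-$k$ rows are known, every good node decides its cells correctly. The cells of one node contain at most $R^kB_k\Lambda^{O(1)}$ bits. Lemma 16(a) repairs the cells of all bad nodes, and this supplies the rows at level $k-1$. A final repair supplies the sources. These syndromes have total length at most
$$yR^LB_L\Lambda^{O(1)}\le\theta\Lambda^{O(1)}\sqrt{M\rho ny}.$$

*Counting the bits.* Consider one top node. Let $F$ and $D$ be the numbers of frozen and dummy bits in its tree, and let $\mathcal I$ be the information of its level-0 rows.

Except with probability $O(\Delta^{40})$, the node is good and its model assigns at least half the true probability to its frozen bits and rows. These are functions of the level-0 rows and the dummy bits. On this event, therefore,
$$F+\sum_r(d_r+Y_r)\le\mathcal I+D+1 .$$
The left side is always at most $\Delta^{-5}$, so $F+\sum_r(d_r+\mathbb EY_r)\le\mathbb E\mathcal I+D+2$. Together with (8), this proves part 1.

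For part 2, the top rows contain at most $M\Delta\theta^{-1}\Lambda^{O(1)}$ bits in total. The same bound covers all contributions to the check bits other than $\sum_tw_t$. The running time follows from Lemmas 9 and 16. ∎

## IV. Splitting a Noisy Channel into Arrays

In this section, hidden constants may depend on the channel.

### A. Intuitive Approach

Lemma 3 charges a separate margin for each row. These margins add up to the optimal one only if the rows fluctuate almost in proportion to the total information. We therefore need to divide a Gaussian fluctuation into proportional shares.

A hash whose length is $z$ standard deviations above the mean retains the fluctuation $\min(Z,z)$. Its linear coefficient falls by $Q(z)$, while its nonlinear part has variance at most $2Q(z)/z^2$. We can restore normality by taking many copies and then repeat the step. This reaches any desired coefficient with total nonlinear variance $O(1/z^2)$.

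The resulting pieces are staggered to form one array. Lemma 3 also requires many more than $\Lambda$ rows, so we first concentrate the channel's fluctuations into short strings.

### B. Rigorous Approach

Let $g$ be the smallest even integer that is at least $K_0\Lambda$. Fix a capacity-achieving input law with variance $V$. Let $m$ be a sufficiently large multiple of $g$, where the multiple depends only on the channel.

As in Gallager's method [18], map $m$ uniform bits to $g$ channel inputs so that each input word has its product probability up to a factor $1\pm2^{-g}$. Call these $m$ bits a *level-0 atom*. Their information $I$ given the channel output equals $m$ minus the sum of the $g$ information densities, up to $O(2^{-g})$. Hence
$$\mathbb EI=m-gC+O(g2^{-g})\ge g,\qquad\sigma_0^2:={\rm Var}\,I\sim gV,\qquad\|I-\mathbb EI\|_p\lesssim_p\sigma_0.\tag{9}$$

To form a level-$j$ atom, concatenate two independent atoms of level $j-1$ and generate a single lane of $3m$ bits. The first $a_j$ bits are the *head*, the next $g$ bits are the new atom, and the rest are the *tail*. Take $a_1=\lceil2\mathbb EI-g/2\rceil$, and $a_j=g/2$ for $j\ge2$. The observation of the new atom includes the two old observations and the head.

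Put $\sigma_j=2^{j/2}\sigma_0$. Given a small constant $\gamma$, stop at the last level $j^*$ with $\sigma_{j^*}\le\gamma g$. All conditional laws can be tabulated recursively in time $2^{O(g)}=\Delta^{-O(1)}$.

**Lemma 12.** The information of a level-$j^*$ atom has variance $(1+O(\gamma))\sigma_{j^*}^2$ and centered $L^p$ norm $O_p(\sigma_{j^*})$. After a uniform delay in $\{0,\dots,g-1\}$, each level-$j$ head or tail is a $(1,\rho_j)$-regular array with $n=3m+g$ rows and $\rho_j$ of order $(\sigma_j/g)^8/g$.

*Proof:* Put $F_0=I-\mathbb EI$. For $j\ge1$, let $F_j$ be the information of an atom minus $g/2$. By Lemma 8(a), $F_j$ equals $F_{j-1}+F'_{j-1}$ clipped to $[-g/2,g/2]$, up to an error of $L^p$ norm $O_p(1)$.

Let $\Sigma_j$ be the sum of the $2^j$ variables $F_0$ below the atom. Clipping is 1-Lipschitz and moves a number $x$ by at most $8x^4/g^3$. Thus
$$\|F_j-\Sigma_j\|_p\lesssim_p2^j+\sum_{i\le j}2^{j-i}\sigma_i^4/g^3\lesssim\sigma_j^2/g.$$
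This proves the first statement.

It also shows that the information $S$ of the concatenation lies within $g/8$ of the head or tail, or beyond them, with probability $O((\sigma_j/g)^{16})$. For a head, use $d=1$ and $G=\mathbb 1\{a\le S\}-1$ in the row carrying bit $a$. For a tail, use $d=0$ and $G=\mathbb 1\{a\le S\}$. In each case, $G$ has total variation at most 2 and vanishes outside that rare event. Lemma 8(c) and averaging over the delay give $\rho_j$.

The source of a head is the head itself. The source of a tail is the concatenation, and its observation includes the head and the new atom. The whole lane determines the concatenation except with probability $2^{-g}$. ∎

From now on, "atom" means a level-$j^*$ atom.

**Lemma 13.** Let $0<\alpha_1\le\dots\le\alpha_P=1$ and $\eta>0$. There is a power of two $m_0$ such that the following holds for all large $g$. From $m_0$ independent atoms, one can form random linear functions $A_1,\dots,A_P$ of total length $O_{m_0,P,\eta}(g)$, where $A_P$ consists of all the atoms, such that
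$$\|S_t-\mathbb ES_t-\alpha_t\sigma Z\|_{12}\le\eta\sigma .$$
Here $\sigma^2={\rm Var}\,S_P$ and $Z=(S_P-\mathbb ES_P)/\sigma$, and $\|Z\|_p\lesssim_p1$.

*Proof:* Fix a large $z$, put $\varphi=1-Q(z)$, and let $\nu$ be a large power of two. Generation 0 consists of the atoms. A generation-$(i+1)$ string is a lane of $\nu$ independent generation-$i$ strings. Its length is the mean of their total information plus $z$ standard deviations, rounded up.

Consider one generation-$i$ string. Let $I_i$ be its centered information, and let $Z_i$ be that of the $\nu^i$ atoms below it. Divide both by the standard deviation of the latter. By Lemma 8(a) and Rosenthal's inequality, $\|I_i\|_{12}$ is bounded uniformly in $\nu$ and $g$. We claim that, as $\nu,g\to\infty$,
$$\limsup\|I_i\|_2\le1,\qquad\limsup\|I_i-\varphi^iZ_i\|_2^2\le2/z^2.\tag{10}$$

This is clear for $i=0$. For the induction, pass to a subsequence on which the covariances converge. The normalized sums of $\nu$ copies of $(Z_i,I_i)$ then converge, with their second moments, to a Gaussian pair $(Z',I')$. By Lemma 8(a), $I_{i+1}$ converges to the centered version of $\min(I',z\|I'\|_2)$.

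Gaussian integration by parts writes this limit as $\varphi I'+r$, where $r$ is uncorrelated with both $I'$ and $Z'$. Up to sign, $r$ is the residual of $(I'-z\|I'\|_2)^+$ after linear regression on $I'$. Therefore
$$\mathbb Er^2\le2\int_0^\infty xQ(z+x)\,dx\le2(1-\varphi)/z^2,$$
where we used $Q(z+x)\le Q(z)e^{-zx}$. Truncation does not increase variance, and $\varphi^2+1-\varphi\le1$. This proves (10).

Choose $i_1\ge\dots\ge i_P=0$ with $|\varphi^{i_t}-\alpha_t|\le1-\varphi$, and put $m_0=\nu^{i_1+1}$. Let $A_t$ be the tuple of all generation-$i_t$ strings. Each piece is a function of the next, so $S_t$ is the information of $A_t$.

The variable $(S_t-\mathbb ES_t)/\sigma-\varphi^{i_t}Z$ is a normalized sum of at least $\nu$ independent terms. By (10) and Rosenthal's inequality, its $L^{12}$ norm is $O(1/z)$ for large $\nu$ and $g$. Choosing $z$ large gives the result. The moments of $Z$ follow from Lemma 12. ∎

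Let $P$ be a large even integer, and put $f(x)=4P^{-2}\min(x,P-x)^+$. Apply Lemma 13 with $\alpha_t=\sum_{s\le t}f(s)$ and $\eta=P^{-2}/10$. Put $D=\lfloor\sigma P^{-3/2}\rfloor$ and $\beta=\sigma/D$.

Append dummy bits to the pieces so that $S_t-S_{t-1}$ has mean within 1 of $n_0+tD$, where $n_0$ is the largest of the original means. Clip $Z$ to $[-\Lambda,\Lambda]$, which changes it by $o(1)$ in $L^{12}$. Then
$$|S_t-S_{t-1}-n_0-D(t+\beta f(t)Z)|\le D\Xi\quad\text{for all }t,\tag{11}$$
for a random variable $\Xi\ge1+|Z|$ with $\|\Xi\|_{12}\lesssim1$.

The *main array* consists of the $P$ lanes of Lemma 8 for these pieces. Run them for $g$ more rows than the total length of the pieces, and delay them by a uniform $u\in\{0,\dots,D-1\}$. The source consists of the atoms and the dummy bits. In the row $r=a+u$ carrying bit $a$ of each lane, define
$$\bar s_a=\#\{1\le t\le P:n_0+tD<a\},\qquad d_r=P-\bar s_a,\qquad G_r=\bar s_a-s_a .$$
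The total variation of $G$ is at most $4P$. By Lemma 8(b) and averaging over $u$, the array is $(P,\rho)$-regular with $\rho$ a $P$-dependent multiple of $1/D$. The quantities $n$, $D$, and $\sigma$ all have order $g$, with constants depending on $\gamma$ and $P$ but not on $K_0$.

**Lemma 14.** Put $x_r=(r-n_0)/D$ and $v_r=(1+{\rm dist}(x_r,[0,P])/P)^{-2}$. Take $M\doteq y\Delta^{-2}$ copies of the main array. Except with probability $2e^{-y}$, for all $r$,
$$\sum_i(Y_{i,r}-\mathbb EY_r)\le\beta f(x_r)\sum_i(Z_i-\mathbb EZ)+\big(O(v_r\sqrt{\ln P})+o(1)\big)\sqrt{My}.$$

*Proof:* Put $e_r=G_r-\beta f(x_r)Z$, and write $x=x_r$ and $s=s_a$. The function $\beta f$ is $O(\sqrt P)$ and has Lipschitz constant $O(1/\sqrt P)$. Also, $G_r=\bar x-s+O(1)$, where $\bar x$ is $x$ clipped to $[0,P]$.

If $0<s<P$, minimality gives $S_s-S_{s-1}\le a\le S_{s+1}-S_s$. By (11), $x-s=\beta f(s)Z+O(\Xi)$. Hence $|x-s|\lesssim\sqrt P\,\Xi$, and then $x-s=\beta f(x)Z+O(\Xi^2)$. If $s=0$, the remaining inequality gives $x\le O(\Xi)$. If $s=P$, it gives $x\ge P-O(\Xi)$.

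In every case, including empty rows, $|e_r|\lesssim\Xi^2$. Moreover, $e_r=0$ unless ${\rm dist}(x,[0,P])\lesssim\sqrt P\,\Xi$. The twelfth moment of $\Xi$ now gives $\|e_r\|_2\lesssim v_r^2$.

We apply Lemma 15 to $e_r/v_r$. At scale $\eta$, the rows for which $v_r$ is below a small multiple of $\eta$ form one set. On the other rows, we use
$$\|e_r-e_{r'}\|_2\lesssim P\sqrt{|r-r'|/D}\qquad\text{for }|r-r'|\le D.$$
Thus $(P/\eta)^{O(1)}$ sets suffice, with an absolute exponent. This gives the term $O(v_r\sqrt{My\ln P})$.

A second application, with singletons, bounds the truncated noise terms by $O(\sqrt{M\rho y\ln n})+y\Lambda^{O(1)}=o(\sqrt{My})$. ∎

### C. Proof of Lemma 4

Choose a group length of the form $2^ig$ in $(\theta^2\Delta^{-2}/2,\theta^2\Delta^{-2}]$. Let $N_1$ be a multiple of it nearest to $(1+\delta/2)N^*$.

The stages are the heads at levels $1,\dots,j^*$, then the main array, and then the tails at levels $j^*,\dots,1$. This order gives part 1. At each level, the head, atom, and tail are functions of the two atoms below. The chain rule and (9) therefore give part 2.

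Put $\delta'=\delta/20$. Since $\zeta\ge Q^{-1}(\epsilon_0)>0$, we can choose $K_2$ so that $y=K_2\zeta^2\ge1$ and
$$20e^{-y}\le Q(\zeta)-Q((1+\delta'/2)\zeta).$$
Use $y$ for the main array and $y_j=y+j^*-j$ for the heads and tails at level $j$. Every copy covers $\Lambda^{O(1)}$ channel uses, so the hypotheses of Lemma 3 hold for large $K_0$ and small $\Delta$.

A head or tail satisfies $\|Y_r-Y_{r'}\|_2\lesssim\sqrt{\rho_j|r-r'|}$. By Lemma 15, constant margins of order $\sqrt{M_j\rho_jny_j}$ give $p(w)\le e^{-y_j}$. Since $M_j\lesssim N_1/\sigma_j^2$,
$$\sum_jn\sqrt{M_j\rho_jny_j}\lesssim\sum_j(\sigma_j/g)^3\sqrt{N_1y_j}\lesssim\gamma^3\sqrt{N_1y}.$$

For the main array, we claim that, for small $\Delta$ and all $\epsilon\le\epsilon_0$,
$$\mathbb P\Big(\sum_i(Z_i-\mathbb EZ)>(1+\delta')\zeta\sqrt M\Big)\le Q((1+\delta'/2)\zeta).$$
Here ${\rm Var}\,Z\le1$, $|Z|\le\Lambda$, and $\Lambda\zeta/\sqrt M=o(1)$. The classical Bernstein inequality bounds the probability by $\exp(-(1+\delta')^2\zeta^2/(2+o(1)))$. This suffices when $\zeta$ exceeds a constant depending on $\delta$. The Berry–Esseen theorem covers the remaining bounded range.

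Take the margins from Lemma 14, with $(1+\delta')\zeta\sqrt M$ in place of the sum on its right side. We have
$$\sum_r\beta f(x_r)=(1+o(1))\sigma,\qquad\sum_rv_r\lesssim PD\le\sigma/\sqrt P,\qquad M\sigma^2=(1+O(\gamma)+o(1))N_1V.$$
The margins of all stages therefore total at most
$$\Big(1+\delta'+O\big((1+\sqrt{K_2})(\gamma+\sqrt{(\ln P)/P})\big)+o(1)\Big)\zeta\sqrt{N_1V}.$$
Choosing $\gamma$ small and $P$ large gives the first bound in part 3.

For the main array, $n\sqrt{M\rho ny}\lesssim_{\gamma,P}\sigma\sqrt{My}$. Together with the estimate for heads and tails, this gives the second bound, with $K_1$ independent of $K_0$. Finally, the failure probabilities in part 4 total at most $Q((1+\delta'/2)\zeta)+20e^{-y}\le\epsilon$. ∎

## V. Conclusion

On any DMC with positive dispersion, at rates sufficiently close to capacity, requiring efficient encoding and decoding lengthens a code by at most a factor $1+\delta$. This holds uniformly over all error probabilities up to any fixed $\epsilon_0<1/2$. In particular, the ratio between the best linear-time error exponent and the sphere-packing exponent tends to one at capacity.

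The constants in the proof are far too large for practical use, and two questions remain. First, can the degree $c$ in Theorem 5 be made independent of $\delta$? Second, can polynomial-time decoding attain the sphere-packing exponent exactly at a fixed rate on the binary symmetric channel?

## Appendix A: Concentration

We use Bernstein's inequality in the following form. If $e_1,\dots,e_M$ are independent and $\mathbb E\,e_i^2\exp(|e_i|/b)\le v^2$, then, except with probability $2e^{-y}$,
$$\Big|\sum_i(e_i-\mathbb Ee_i)\Big|\lesssim v\sqrt{My}+by.\tag{12}$$
The next lemma is the standard chaining consequence.

**Lemma 15.** Let $(e_r)$ be a process on at most $\Delta^{-3}$ indices, with $|e_r|\le b$ and $\|e_r\|_2\le v$. Let $\mathcal N(\eta)$ be the least number of sets of $L^2$ diameter at most $\eta$ that partition the indices. For $M$ independent copies and $y\ge1$, except with probability $e^{-y}$,
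$$\max_r\Big|\sum_i(e_{i,r}-\mathbb Ee_r)\Big|\lesssim\sqrt M\Big(v\sqrt y+\int_0^v\sqrt{\ln\mathcal N(\eta)}\,d\eta\Big)+b\Lambda(y+\Lambda).$$

*Proof:* Approximate each index by representatives at the scales $v2^{-j}$ for $0\le j\le\lceil\Lambda\rceil$, and finally by itself. At step $j$, there are at most $\mathcal N(v2^{-j})^2$ differences, each of norm $O(v2^{-j})$. Apply (12) to each, with $y+j+3+2\ln\mathcal N(v2^{-j})$ in place of $y$. The last step has at most $\Delta^{-3}$ differences of norm at most $v\Delta$ and is treated in the same way. Summing the bounds gives the result. ∎

## Appendix B: Outer Codes

Part (a) below is due to Sipser and Spielman [19]. Part (b) is a syndrome version of the constructions in [20], [12].

**Lemma 16.**

(a) For $n\ge w\ge1$, there is a linear syndrome of $O(w\log(2n/w))$ bits from which any $w$ errors in $n$ bits can be corrected. Computing it and decoding take $n(2n/w)^{O(1)}$ operations.

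(b) Let $\eta$ be small and $s\ge\eta^{-8}$. For any $M\ge1$ and $k\ge0$, there is a binary linear syndrome of $M$ symbols of $s$ bits, of length at most $s(k+\eta M)$, that corrects $e$ symbol errors and $f$ symbol erasures whenever $2e+f\le k$. Computing it and decoding take $Ms^{O(1)}$ operations.

*Proof:* For (a), take a random bipartite graph with $n$ left vertices of degree $O(\log(2n/w))$ and the stated number of right vertices. With positive probability, every left set of size at most $2w$ expands by more than three quarters of the degree. Splitting right vertices makes their degrees $O(n/w)$ without harming expansion. The bit-flipping algorithm of [19] then corrects $w$ errors.

For (b), let $d=\lceil\eta^{-5}\rceil$. By [21], there is a $d$-regular bipartite multigraph on $M+M$ vertices with second singular value at most $2\sqrt d$. Cut each symbol into $d$ pieces of $\lfloor s/d\rfloor$ bits and place them on the edges of its left vertex. Include the leftover bits in the syndrome. At each right vertex, include a Reed–Solomon syndrome of $\min(d,\lceil d(k/M+\eta/4)\rceil)$ pieces.

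Give errors weight 2 and erasures weight 1. By the spectral bound and Chebyshev's inequality, only a fraction $O(\eta^3)$ of the right vertices see average weight above $k/M+\eta/4$. All the others decode correctly. Part (a) repairs the remaining bits using at most $\eta sM/4$ further syndrome bits. ∎
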